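# Causal Inference without Faithfulness: A Short Proof of the Lin–Zhang Theorem

Claude

*Autonomous unpublished manuscript*

Lin and Zhang considered nine modes of convergence for learning a causal structure, up to Markov equivalence, from IID observations of finitely many categorical variables. They identified the best achievable mode and showed that any method achieving it converges to the truth in every faithful state. This article gives a short, self-contained proof of that theorem, including its existence claim, and of Lin's three-variable version. The proof needs neither conditional independence tests nor the genericity of faithful distributions. Its tools are one variance calculation and the fact that a nonzero polynomial in one variable has finitely many roots.

**1. Introduction.** Two causal structures can generate the same chance distribution, and then no amount of passive observation will tell them apart. So every method of causal inference fails somewhere. Standard methods place their failures among the states that violate the Faithfulness condition (Spirtes, Glymour, and Scheines 1993). Is that a convention, or is it forced on us?

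Lin (2019) argues that it is forced, once we demand the best mode of convergence that can be had. His argument rests on two theorems. The first concerns a choice between two structures on three binary variables. The second concerns all structures on a finite set of categorical variables. He proves the second part of the first theorem and refers for everything else to joint work, since published as Lin and Zhang (2020).

I will derive both theorems in full from one elementary proposition about closed sets of distributions. After describing the example (sec. 2) and the earlier proof (sec. 3), I state and prove the proposition (secs. 4–6) and apply it to the general case (sec. 7).

**2. The Problem in Miniature.** Lin's example has binary variables $X,Y,Z$ with
$$P(X=1)=0.5,\qquad P(Y=1\mid X=1)=0.2,\qquad P(Y=1\mid X=0)=0.8 .$$
Given $(X,Y)=(1,1),(1,0),(0,1),(0,0)$, the chances of $Z=1$ are $p_1,p_2,p_3,0$, where the $p_i\in[0,1]$ are unknown. The joint distribution is an injective affine function of $(p_1,p_2,p_3)$, so the candidate distributions form a cube. Two causal structures compete.

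> **Case 1.** The structure $G_{\text{left}}$ constrains nothing. The set $H_{\text{left}}$ of distributions it allows is the whole cube.

> **Case 2.** The structure $G_{\text{right}}$ requires just that $X$ and $Z$ be independent, that is, $0.2p_1+0.8p_2=0.8p_3$. The set $H_{\text{right}}$ of distributions it allows is a plane section of the cube.

The data are nonexperimental and nontemporal: they are independent draws from the true distribution (**IID** data), with no further information. The states in which $G_{\text{left}}$ is true although the distribution lies in $H_{\text{right}}$ make up the **Unfaithful Plane**. Each is observationally indistinguishable from a state in which $G_{\text{right}}$ is true.

**3. The Old Proof.** Most of the work in Lin and Zhang (2020) goes into showing that the best mode is achieved at all. They construct tests of conditional independence, combine the tests, and use the combined verdict to select from an ordered list of hypotheses. Error bounds must then be carried through these layers. To show that the resulting method rarely fails, they establish that faithful states are generic, a topological counterpart of Meek's (1995) measure-zero theorem. Boeken, Forré, and Mooij (2026) extend such genericity results well beyond categorical variables, and they build on Lin and Zhang for maximal domains.

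The proof below dispenses with both components. It measures the distance from the observed frequencies to each hypothesis directly, so the error analysis reduces to the triangle inequality. And it compares hypotheses only two at a time, so it never has to find a faithful distribution or reason about d-separation.

Several ideas are borrowed. From Lin and Zhang I keep the ordering of hypotheses, the central role of minimal hypotheses (on which see also Zhang 2013), and the tactic of exploiting maximality by modifying a method. Step 3 of section 6 is a condensed form of Lin's (2019, sec. 6) argument. Testing a closed set with a shrinking tolerance is a familiar device (see Dembo and Peres 1994; cf. Genin and Kelly 2017). The treatment of independence as a polynomial constraint is in Meek (1995), and the interpolation argument of section 7 is the finite case of one in Boeken et al. (2026, definition 4 and lemma 3). What I add is the shorter route from these ingredients to the theorems.

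**4. A New Route.** Lin's nine modes combine three requirements on *where* a method converges to the truth with three on *how* it does so. They are defined in section 5.

| | Pointwise | Adherently locally uniform | Globally uniform |
|---|:-:|:-:|:-:|
| Everywhere | | | |
| Almost everywhere and on a maximal domain | • | ★ | |
| Almost everywhere | • | • | |

Call the four marked entries the **lower modes**. The **starred mode** implies the other three.

> **Theorem 1** (Lin). In the problem of section 2:
>
> 1. Exactly the four lower modes are achievable.
> 2. A method that achieves the starred mode converges to the truth in no state of the Unfaithful Plane.

The idea is to set the graphs aside and regard each hypothesis as the set of distributions it allows. Only three facts about these sets matter.

> **Proposition.** Let the hypotheses be finitely many distinct, nonempty sets of distributions on a finite set, and let the data be IID. Suppose that:
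>
> (A) every hypothesis is closed;
>
> (B) whenever $H,K$ are hypotheses with $H\not\subseteq K$, the set $H\cap K$ is nowhere dense in $H$;
>
> (C) some two distinct hypotheses intersect.
>
> Then:
>
> 1. Exactly the four lower modes are achievable.
> 2. If a method achieves the starred mode and $P$ lies in some hypothesis, then at $P$ the method settles on a hypothesis that is minimal, under inclusion, among those containing $P$.

**5. Definitions.** Let $\Omega$ be the finite set of possible outcomes of one observation. Distributions are vectors in $\mathbb R^\Omega$. I use the Euclidean norm $\|\cdot\|$, which gives the same topology as total variation distance, and write $d(P,H)=\inf_{Q\in H}\|P-Q\|$.

A subset of $H$ is **nowhere dense** in $H$ if its closure includes no nonempty, relatively open subset of $H$. A finite union of nowhere dense sets is nowhere dense.

A distribution is **admissible** if it lies in some hypothesis. A **state** is a pair $(H,P)$ with $P\in H$, where $H$ is the true hypothesis and $P$ generates the data. A **learning method** $M$ maps finite samples to hypotheses. It **settles on** $H$ at $P$ if, on $n$ IID draws from $P$, its chance of outputting $H$ tends to 1 as $n\to\infty$. Note that *a method settles on at most one hypothesis at any distribution*.

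Method $M$ **converges to the truth** in the state $(H,P)$ if it settles on $H$ at $P$. The states in which it does so form its **domain**. The convergence is:

- **everywhere** if the domain contains all states;
- **almost everywhere** if, for each $H$, the $P\in H$ at which $M$ does not settle on $H$ form a nowhere dense subset of $H$;
- **on a maximal domain** if no method's domain properly includes that of $M$;
- **globally uniform** if the chance of error tends to 0 uniformly over all states;
- **adherently locally uniform** if, for each $(H,P)$ in the domain, there is a $\delta>0$ such that the chance of error tends to 0 uniformly over the states $(H,Q)$ with $\|Q-P\|<\delta$.

The label **pointwise** adds no uniformity requirement.

**6. Proof.** Let $F_n$ be the vector of relative frequencies in a sample of size $n$, and put $r_n=n^{-1/4}$. Under any distribution $Q$,
$$\mathbb E\,\|F_n-Q\|^2=\sum_{\omega\in\Omega}\frac{Q(\omega)(1-Q(\omega))}{n}\le\frac1n .$$
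So Markov's inequality gives
$$\Pr\nolimits_Q\big(\|F_n-Q\|\le r_n\big)\ \ge\ 1-n^{-1/2}. \tag{1}$$

*Proof of the Proposition.*

**Step 1.** *A method has a maximal domain if and only if, at every admissible $P$, it settles on some hypothesis containing $P$.*

If $M$ has this property, a method with a strictly larger domain would have to settle on two hypotheses at one distribution, which is impossible.

Conversely, suppose that $P\in H$ but that at $P$ the method $M$ settles on no hypothesis containing $P$. Let $M'$ output $H$ when $\|F_n-P\|\le r_n$ and copy $M$ otherwise. By (1), $M'$ settles on $H$ at $P$. At any $Q\ne P$, once $2r_n<\|P-Q\|$, the two methods agree on the event in (1). So $M'$ keeps every state in the domain of $M$ and gains $(H,P)$.

**Step 2.** *The starred mode is achievable.*

List the hypotheses as $H_1,\dots,H_k$, with each placed before those that properly include it. Consider this method:

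> Output the first $H_i$ with $d(F_n,H_i)\le r_n$. If there is none, output $H_k$.

The sets $D_i=H_i\setminus\bigcup_{j<i}H_j$ are disjoint and cover the admissible distributions. Fix $P\in D_i$. By (A), there is a $\delta>0$ with $d(P,H_j)>3\delta$ for all $j<i$. Take any $Q\in H_i$ with $\|Q-P\|<\delta$ and any $n$ with $r_n\le\delta$. On the event in (1),
$$d(F_n,H_i)\le r_n,\qquad\text{while}\qquad d(F_n,H_j)>3\delta-\delta-r_n\ge r_n\quad\text{for all } j<i .$$
So the method outputs $H_i$ with chance at least $1-n^{-1/2}$, for all these $Q$ at once.

In particular, it settles on $H_i$ at $P$. Its domain therefore consists of exactly the states $(H_i,P)$ with $P\in D_i$. This domain is maximal by step 1, and the bound just obtained gives adherent local uniformity. Within $H_i$, the method fails only on $\bigcup_{j<i}(H_i\cap H_j)$. The ordering ensures that $H_i\not\subseteq H_j$ for $j<i$, so by (B) this set is nowhere dense in $H_i$.

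**Step 3.** *A method that achieves the starred mode settles on a minimal hypothesis.*

Let $M$ be such a method, and let $P$ be admissible. By step 1, $M$ settles at $P$ on some $K$ containing $P$. Suppose that $H$ is a hypothesis with $P\in H\subseteq K$. By adherent local uniformity, $M$ settles on $K$ at all points of $K$ near $P$, and hence throughout an open neighborhood of $P$ in $H$. By almost everywhere convergence, $M$ settles on $H$ at some point of that neighborhood. So $H=K$. This proves part 2.

**Step 4.** *Only the lower modes are achievable.*

Each of the five unmarked modes implies convergence everywhere. By (C), that would require settling on two hypotheses at one distribution. Together with step 2, this proves part 1. QED

*Proof of Theorem 1.* The cube $H_{\text{left}}$ and its nonempty plane section $H_{\text{right}}$ are closed, and the section is nowhere dense in the cube. So (A)–(C) hold, and part 1 follows. For $P\in H_{\text{right}}$, the only minimal hypothesis containing $P$ is $H_{\text{right}}$. A method achieving the starred mode therefore settles on $H_{\text{right}}$ at $P$ and fails in the state $(H_{\text{left}},P)$. QED

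**7. Closing: The General Result.** Fix a finite set $V$ of **categorical** variables, each with a finite number (at least two) of values, and let $\Omega$ be the set of their joint values. A distribution $P$ is **Markov** to a directed acyclic graph $G$ on $V$ if each variable is independent of its nondescendants given its parents. The pair $(G,P)$ is then a **causal state**. Write $H_G$ for the set of distributions Markov to $G$. Zero chances are allowed.

Let $\mathcal I(P)$ be the set of conditional independence statements true of $P$. The statements **entailed** by $G$ are those in $\mathcal I(G)=\bigcap_{P\in H_G}\mathcal I(P)$. A causal state $(G,P)$ is **faithful** if $\mathcal I(G)=\mathcal I(P)$. Graphs $G,G'$ are **Markov equivalent** if $\mathcal I(G)=\mathcal I(G')$.

> **Theorem 2** (Lin and Zhang). Let $V$ be a finite set of at least two categorical variables. Consider the problem of learning the Markov equivalence class of the true graph from IID observations, with every causal state on $V$ regarded as possible. Then:
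>
> 1. Exactly the four lower modes are achievable.
> 2. A method that achieves the starred mode converges to the truth in every faithful causal state. It fails to do so in every unfaithful causal state that has the same distribution as a faithful one.

The qualifications "at least two" and "unfaithful" are tacit in Lin (2019) and explicit in Lin and Zhang (2020, theorem 1). Both are necessary: with one variable there is only one hypothesis, and a faithful state shares its distribution with itself.

*Proof of Theorem 2.*

**Step 1.** *The hypotheses may be identified with the sets $H_G$.*

The Markov condition is itself a list of independence statements, so $H_G=\{P:\mathcal I(G)\subseteq\mathcal I(P)\}$. With the definition of $\mathcal I(G)$, this gives
$$H_G\subseteq H_{G'}\iff \mathcal I(G')\subseteq\mathcal I(G). \tag{2}$$
Thus $H_G=H_{G'}$ just when $G$ and $G'$ are Markov equivalent. Replacing $(G,P)$ by $(H_G,P)$ merely merges finitely many copies of $H_G$, one for each graph in the class, on which any method performs identically. None of the nine modes is affected.¹

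**Step 2.** *Conditions (A)–(C) hold.*

Sets of variables $S$ and $T$ are independent given $U$ just when
$$P(s,t,u)\,P(u)-P(s,u)\,P(t,u)=0\qquad\text{for all values } s,t,u .$$
So each $H_G$ is the set of distributions at which certain polynomials vanish. This gives (A).

For (B), suppose that $Q\in H_G\setminus H_{G'}$. Then some polynomial $f$ vanishes on $H_{G'}$ but not at $Q$. Take any $P\in H_G$. The members of $H_G$ are exactly the products of conditional probability tables, one table for each variable given its parents in $G$.² Choose tables $\alpha_v$ for $P$ and $\beta_v$ for $Q$, and for $0\le\lambda\le1$ put
$$P_\lambda(x)=\prod_{v\in V}\Big[(1-\lambda)\,\alpha_v(x_v\mid x_{\mathrm{pa}(v)})+\lambda\,\beta_v(x_v\mid x_{\mathrm{pa}(v)})\Big].$$
A mixture of tables is a table, so this is a path in $H_G$ from $P$ to $Q$. Now $f(P_\lambda)$ is a polynomial in $\lambda$ that is nonzero at $\lambda=1$, so it has finitely many roots. Hence $P_\lambda\notin H_{G'}$ for all sufficiently small $\lambda>0$. Since $P$ was arbitrary, the closed set $H_G\cap H_{G'}$ has no interior point in $H_G$. This gives (B).

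For (C), the graph with no edges allows just the product distributions, whereas a complete graph allows all distributions. These hypotheses intersect, and with at least two variables they are distinct.

**Step 3.** *The proposition yields both parts.*

Part 1 is now immediate. For part 2, let $M$ achieve the starred mode, and let $(G,P)$ be faithful. If $P\in H_{G'}$, then $\mathcal I(G')\subseteq\mathcal I(P)=\mathcal I(G)$, so $H_G\subseteq H_{G'}$ by (2). Thus $H_G$ is the only minimal hypothesis containing $P$, and $M$ settles on it at $P$. So $M$ converges to the truth in $(G,P)$. If $(G',P)$ is unfaithful, then $\mathcal I(G')\ne\mathcal I(G)$. Hence $H_{G'}\ne H_G$, and $M$ fails in $(G',P)$. QED

The same proof recovers Lin and Zhang's finer division of the states into three kinds. Under the starred mode, convergence in $(H,P)$ is *forbidden* if $H$ is not minimal among the hypotheses containing $P$, and *required* if $H$ is the only minimal one. If $H$ is one of several minimal ones, convergence is *optional*. Indeed, for any minimal $K$, the list in section 6 may begin with the hypotheses included in $K$, and the resulting method settles on $K$ at $P$.

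---

1. This holds whether states are compared by the distance between their distributions alone, as in Lin (2019), or the copies are kept apart as open pieces of the state space, as in Lin and Zhang (2020).

2. This is the usual factorization (see Lauritzen 1996), and it needs no positivity assumption. If $P$ is Markov to $G$, order the variables with parents first and apply the chain rule, choosing arbitrary rows for parent values of chance zero. Conversely, given a product of tables $\alpha_v$, sum out variables with children first. This shows that the product is a distribution and that its marginal on any set closed under taking parents is the product of that set's tables. Apply this to the set $N$ of nondescendants of $v$ and to $N\cup\{v\}$. The result is $P(x_N,x_v)=P(x_N)\,\alpha_v(x_v\mid x_{\mathrm{pa}(v)})$, which gives the Markov condition at $v$.
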